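# Knowledge, Blameworthiness, and Bystanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Naumov and Tao's logic of knowledge and blameworthiness, every superset of a blamable coalition is blamable. The usual remedy is to acquit *bystanders*, the agents who belong to no minimal blamable coalition. We determine what this remedy costs. When a finite set of agents is part of the input, satisfiability in the original logic is in EXPTIME. A single occurrence of the statement "agent $b$ is a bystander" makes it 2EXPTIME-complete and can force doubly exponentially many initial states.

If whole groups of unspecified size can be called bystanders, then the laws valid in all finite societies of three groups are not recursively enumerable, so the completeness theorem has no effective extension to them. With two groups, or with only one initial state, these laws are decidable.

## 1. Introduction

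This article asks how far the logic of blame under imperfect information can be refined. Naumov and Tao [1] write $\mathsf B_C\varphi$ if $\varphi$ is true and coalition $C$, using its distributed knowledge, knew how to prevent $\varphi$. They give a complete axiomatization of this modality together with distributed knowledge $\mathsf K_C$. They also point out that their definition does not require $C$ to be minimal.

To see what is left out, let us add two passengers to their traffic example. A car can avoid a truck either by braking or by accelerating, depending on the speed of the truck. The driver $d$ does not know the speed. Passenger $a$ has read it on her phone, and passenger $b$ is asleep. The vehicles collide. Coalition $\{d,a\}$ is blamable, and hence so is $\{d,a,b\}$. Yet $b$ is only a bystander, because no coalition needs him in order to be blamable. Had he read the same message, $\{d,b\}$ would have been a minimal blamable coalition, and he would have shared the blame.

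We write $\mathsf R_C\varphi$ if adding $C$ to some coalition that is not blamable for $\varphi$ makes it blamable. In our example, $\mathsf R_a(\text{collision})$ is true and $\mathsf R_b(\text{collision})$ is false. For a fixed finite set of agents, $\mathsf R$ abbreviates a long disjunction of $\mathsf B$-formulae, so it may look harmless. We prove the following.

1. Let a finite set of agents be part of the input. Without $\mathsf R$, satisfiability is in EXPTIME and exponentially many initial states suffice. This remains true if one adds the modality "$C$ is a minimal blamable coalition". With $\mathsf R$, we obtain doubly exponential upper bounds (Theorem 1).
2. The extra exponential is unavoidable in both bounds, even for a formula of the original language conjoined with the single statement $\mathsf K_\varnothing(u\to\neg\mathsf R_b v)$, where $u$ and $v$ are propositional variables (Theorem 2).
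3. The axioms of [1] do not depend on the sizes of the coalitions they mention. With $\mathsf R$, no effective system of this kind is complete for finite societies: the laws about three groups of arbitrary finite sizes are not recursively enumerable (Theorem 3).
4. The last result needs both the third group and uncertainty about the initial state. With two groups, or with one initial state, the laws are decidable (Theorem 4).

Both lower bounds come from one observation: acquitting an agent can force *other* coalitions to know something. Thus a short formula can constrain the knowledge of many coalitions that it never names.

Section 2 discusses earlier work, and Section 3 gives the definitions and the observation just mentioned. Sections 4 to 7 prove the four theorems in order. Section 8 concludes.

## 2. Related Literature

The logic of [1] extends a logic for perfect information [2]. In later work on the duty to warn, Naumov and Tao [3] note that several minimality conditions can be defined through their basic modality, and they study only the basic one. Our results show that definable minimality conditions can differ greatly in cost.

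Being a necessary member of a sufficient set is Wright's test for causation [4]. Friedenberg and Halpern [5], Yazdanpanah et al. [6], and Baier, Funke, and Majumdar [7] divide group responsibility by the Shapley value. As noted in [7], the value defined there is positive exactly for the members of minimal responsible coalitions. Modality $\mathsf R$ records only whether a share is positive and uses no numbers. In finite societies, our lower bounds therefore apply to any rule for dividing blame that gives a positive share to exactly the agents who are not bystanders. The complexity results of [7] and of Mu and Najib [8] concern a given game, while ours concern satisfiability.

Ågotnes, van der Hoek, and Wooldridge [9, 10] quantify over the coalitions of a fixed finite set of agents. Each of their quantifiers governs one modality, whereas the quantifier in $\mathsf R$ compares two coalitions. Ågotnes and Alechina [11] determine the complexity of epistemic coalition logics without such quantifiers. Herzig and Schwarzentruber [12] prove that group STIT logic with three agents is undecidable. Their proof uses the product structure of action profiles. The initial states of our games need not have any product structure.

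Our upper bounds combine known tools: Pratt's elimination method [13], pseudo-models for distributed knowledge [14], additive secret sharing [15], and a variant of the veto mechanism of [1]. The lower bounds use standard tiling problems [17, 18, 19]. The new ingredient is the encoding of tilings in the knowledge of unnamed coalitions.

## 3. Syntax and Semantics

Let $\mathcal A$ be a nonempty set of agents. Its subsets are called coalitions. The language is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf B_C\varphi\mid\mathsf R_C\varphi .$$
We abbreviate $\neg\mathsf K_C\neg$ as $\overline{\mathsf K}_C$ and omit the braces around singleton subscripts. Apart from the clause for $\mathsf R$, the next two definitions are those of [1].

**Definition 1.** A *game* consists of a set $I$ of initial states, an equivalence relation $\sim_a$ on $I$ for each agent $a$, a nonempty set $\Delta$ of actions, a set $\Omega$ of outcomes, a set $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ of plays, and a valuation of the variables by subsets of $P$. Each pair in $I\times\Delta^{\mathcal A}$ must extend to a play.

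We say "state" for "initial state". We write $\alpha\sim_C\beta$ if $\alpha\sim_a\beta$ for all $a\in C$.

**Definition 2.** Coalition $C$ *knows* $\varphi$ at $\alpha$ if $\varphi$ is true at all plays $(\beta,\delta,\omega)$ with $\beta\sim_C\alpha$. It *can force* $\varphi$ at $\alpha$ if, for some $s\in\Delta^C$, formula $\varphi$ is true at all such plays in which $\delta$ extends $s$. At a play with state $\alpha$, the Boolean connectives have their usual meaning, and

1. $\mathsf K_C\varphi$ is true if $C$ knows $\varphi$ at $\alpha$;
2. $\mathsf B_C\varphi$ is true if $\varphi$ is true and $C$ can force $\neg\varphi$ at $\alpha$;
3. $\mathsf R_C\varphi$ is true if $\mathsf B_{D\cup C}\varphi\wedge\neg\mathsf B_D\varphi$ is true for some $D\subseteq\mathcal A$.

Note that $\mathsf K_\varnothing\varphi$ says that $\varphi$ is true at all plays. A *state formula* of a game is a formula whose truth depends only on the state of a play.

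**Lemma 1.** *In every game:*

1. *What $C$ can force at $\alpha$ depends only on the $\sim_C$-class of $\alpha$.*
2. *If $C$ can force $\chi$ at $\alpha$, then so can each superset of $C$.*
3. *If disjoint coalitions can force $\chi$ and $\chi'$ at $\alpha$, then their union can force $\chi\wedge\chi'$ at $\alpha$.*
4. *If $C$ can force $\chi$ at $\alpha$ and $\beta\sim_C\alpha$, then $\chi$ is true at some play with state $\beta$.*
5. *If $C$ can force $\chi$ and knows $\chi\to\chi'$ at $\alpha$, then it can force $\chi'$ at $\alpha$.*
6. *If $\psi\to\mathsf B_C\psi$ is true at all plays, then $C$ can force $\neg\psi$ at every state.*

*Proof.* Items 1–5 follow directly from Definitions 1 and 2. For item 6, fix a state $\alpha$. If $\psi$ is true at a play with state $\beta\sim_C\alpha$, use $\mathsf B_C\psi$ and item 1. Otherwise, every profile of $C$ forces $\neg\psi$. ⊠

If $\mathcal A$ is finite, then
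$$\mathsf R_C\varphi\leftrightarrow\bigvee_{D\subseteq\mathcal A}(\mathsf B_{D\cup C}\varphi\wedge\neg\mathsf B_D\varphi)\tag{1}$$
is valid, and $\mathsf R_C\varphi$ says that $C$ intersects a minimal blamable coalition. Indeed, if $D$ is not blamable, then every minimal blamable subset of $D\cup C$ intersects $C$. Conversely, if a minimal blamable coalition $E$ intersects $C$, take $D=E\setminus C$.

We say that $F$ *matters for* $\chi$ at $\alpha$ if, for some $D$, coalition $D\cup F$ can force $\chi$ at $\alpha$ and $D$ cannot. Thus $\mathsf R_F\varphi$ says that $\varphi$ is true and $F$ matters for $\neg\varphi$. By Lemma 1(2), $F$ does not matter for $\chi$ if and only if $C\setminus F$ can force $\chi$ whenever $C$ can.

The next lemma turns an acquittal into knowledge.

**Lemma 2.** *Let $C$ and $F$ be disjoint, let $\theta$ be a state formula, and let $\chi$ be $\varepsilon\wedge(r\vee\theta)$. Suppose that $F$ can force $\neg r$ at every state. Suppose also that, at $\alpha$, coalition $C$ can force $\varepsilon$, coalition $F$ can force $r$, and $F$ does not matter for $\chi$. Then $C$ knows $\theta$ at $\alpha$.*

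*Proof.* Coalition $C\cup F$ can force $\varepsilon\wedge r$, and hence $\chi$, at $\alpha$. Since $F$ does not matter, $C$ can force $\chi$ at $\alpha$. Let $\beta\sim_C\alpha$. By Lemma 1(1) and 1(3), $C\cup F$ can force $\chi\wedge\neg r$ at $\beta$. By Lemma 1(4), $\theta$ is true at $\beta$. ⊠

Finally, we define laws that do not depend on the sizes of coalitions.

**Definition 3.** A *society of $k$ groups* is a set $\mathcal A$ partitioned into nonempty sets $G_1,\dots,G_k$. A *$k$-group formula* has subsets of $\{1,\dots,k\}$ as subscripts. In a society, subscript $E$ denotes $\bigcup_{i\in E}G_i$.

An $\mathsf R$-free $k$-group formula is valid in a society exactly when it is provable in the system of [1] for $k$ agents. Indeed, a derivation remains a derivation when agents are replaced by groups. A countermodel remains a countermodel when we add agents who know nothing and whose actions have no effect.

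## 4. Upper Bounds

In this section $\mathcal A$ is finite. We first introduce structures that are easier to build than games.

**Definition 4.** A *frame* consists of a nonempty set $W$ of points, a valuation, and, for each coalition $C$, an equivalence relation $\approx_C$ with classes $[w]_C$ and families $\mathcal H_C(w)$ of subsets of $W$. We require that

- (F1) $[w]_\varnothing=W$, $\mathcal H_\varnothing(w)=\{W\}$, and $[w]_D\subseteq[w]_C$ whenever $C\subseteq D$;
- (F2) $\mathcal H_C(w)$ depends only on $[w]_C$, contains $W$, and consists of sets that intersect $[w]_C$;
- (F3) if $C\cap D=\varnothing$, $X\in\mathcal H_C(w)$, and $Y\in\mathcal H_D(w)$, then $X\cap Y\in\mathcal H_{C\cup D}(w)$.

Formula $\mathsf K_C\varphi$ is true at $w$ if $\varphi$ is true throughout $[w]_C$. Formula $\mathsf B_C\varphi$ is true at $w$ if $\varphi$ is true at $w$ and false throughout $X\cap[w]_C$ for some $X\in\mathcal H_C(w)$. Modality $\mathsf R$ is defined by (1).

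By (F2) and (F3), $\mathcal H_C(w)\subseteq\mathcal H_D(w)$ whenever $C\subseteq D$. Hence $\mathsf B_C\varphi$ is monotone in $C$ in frames as well.

**Lemma 3.** *Let an $\mathsf R$-free formula $\varphi$ be true at a point of a frame in which $\approx_{\mathcal A}$ has $N$ classes, where $N$ may be infinite. Let $\mathcal C$ consist of $\mathcal A$ and the nonempty subscripts of $\varphi$. Then $\varphi$ is satisfiable in a game with at most $N^{|\mathcal C||\mathcal A|}$ states. The game is finite if the frame is.*

*Proof.* Fix an abelian group with $N$ elements. For each $C\in\mathcal C$, label the $\approx_C$-classes by distinct elements of the group. An array $\alpha=(\alpha_{C,a})_{C\in\mathcal C,\,a\in C}$ of group elements *fits* a point $w$ if $\sum_{a\in C}\alpha_{C,a}$ is the label of $[w]_C$ for each $C\in\mathcal C$. Every point is fitted by some array.

The states of the game are the arrays that fit some point. Agent $a$ sees exactly the entries $\alpha_{C,a}$. If $\alpha$ fits $w$ and $C\in\mathcal C\cup\{\varnothing\}$, then
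$$w'\approx_C w\quad\text{iff}\quad\text{some state }\beta\sim_C\alpha\text{ fits }w'.\tag{2}$$
From right to left, the members of $C$ see all the summands of the label of their class. From left to right, the sums for $D\subseteq C$ are already correct. For every other $D\in\mathcal C$, adjust the entry of one agent in $D\setminus C$.

The outcomes are the points. The actions are the pairs $(D,X)$ with $D\subseteq\mathcal A$ and $X\subseteq W$. Such a pair is *adopted* at $w$ if $D\ne\varnothing$, all members of $D$ choose it, and $X\in\mathcal H_D(w)$. A triple $(\alpha,\delta,w)$ is a play if $\alpha$ fits $w$ and $w\in X$ for each pair $(D,X)$ adopted at $w$. A play inherits the valuation of its outcome.

Distinct adopted pairs have disjoint coalitions. By (F2) and (F3), their sets have a common point $w'\in[w]_{\mathcal A}$. The same arrays fit $w$ and $w'$, and the same pairs are adopted at both. Thus each state and action profile extend to a play.

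We show by induction that a subformula of $\varphi$ is true at $(\alpha,\delta,w)$ iff it is true at $w$. For $\mathsf K_C\psi$, this follows from (2), because nothing is adopted when everyone chooses $(\varnothing,W)$.

For $\mathsf B_C\psi$, suppose that $\psi$ is false throughout $X\cap[w]_C$, where $X\in\mathcal H_C(w)$. Then $C$ forces $\neg\psi$ by choosing $(C,X)$ unanimously. Conversely, suppose that profile $s$ of $C$ forces $\neg\psi$. Extend it to $\delta'$ by letting the other agents choose $(\varnothing,W)$. The intersection $X$ of the sets adopted at $w$ under $\delta'$ belongs to $\mathcal H_C(w)$. By (2), each $w'\in X\cap[w]_C$ is the outcome of a play $(\beta,\delta',w')$ with $\beta\sim_C\alpha$. Hence $\psi$ is false at $w'$. ⊠

**Lemma 4.** *Satisfiability of an $\mathsf R$-free formula with $m$ distinct subformulae, given as the list of these subformulae, is decidable in time $2^{O(m)}|\mathcal A|^{O(1)}$. If satisfiable, the formula is true at a point of a frame with at most $4^m$ points.*

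*Proof.* For each subformula $\mathsf B_C\psi$, introduce a token $\mathsf P_C\psi$, read as "$C$ can force $\neg\psi$". A *description* is a set $t$ of subformulae and tokens that respects the Boolean connectives and satisfies these conditions:

- if $\mathsf K_C\psi\in t$, then $\psi\in t$;
- if $\mathsf P_\varnothing\psi\in t$, then $\psi\notin t$;
- $\mathsf B_C\psi\in t$ iff $\psi\in t$ and $\mathsf P_C\psi\in t$.

Let $t\approx_C t'$ if the two descriptions contain the same $\mathsf K_D\psi$ and $\mathsf P_D\psi$ for all $D\subseteq C$. A *$C$-plan* of $t$ is a set of tokens $\mathsf P_{D_i}\psi_i\in t$ whose coalitions $D_i$ are nonempty, pairwise disjoint subsets of $C$. A description *obeys* the plan if it contains none of the $\psi_i$. A set $W$ of descriptions is *coherent* if, for every $t\in W$:

1. for each subformula $\mathsf K_C\psi\notin t$, some $t'\approx_C t$ in $W$ omits $\psi$;
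2. for each token $\mathsf P_C\psi\notin t$, each $C$-plan of $t$ is obeyed by some $t'\approx_C t$ in $W$ that contains $\psi$;
3. each $\mathcal A$-plan of $t$ is obeyed by some $t'\approx_{\mathcal A}t$ in $W$.

By Lemma 1, the descriptions of the plays of any game form a coherent set.

Conversely, each $\approx_\varnothing$-class $W$ of a coherent set is itself coherent. Let $\mathcal H_C(t)$ contain, for each $C$-plan of $t$, the set of members of $W$ that obey it. Condition (F1) is immediate, (F2) follows from item 3, and (F3) follows by taking unions of plans. Make each variable true at the descriptions that contain it.

By induction, a subformula is true at $t$ iff it belongs to $t$. For $\mathsf K_C\psi$, use item 1 and the first condition on descriptions. If $\mathsf P_C\psi\in t$, then the plan $\{\mathsf P_C\psi\}$, or the empty plan when $C=\varnothing$, excludes $\psi$ from $[t]_C$. If $\mathsf P_C\psi\notin t$, then by item 2 no $C$-plan does.

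By Lemma 3, the formula is therefore satisfiable iff it belongs to a member of the largest coherent set. To find this set, start with all descriptions and repeatedly delete those that violate items 1–3. There are at most $4^m$ descriptions, and each has at most $2^m$ plans. ⊠

**Theorem 1.** *Let the input be a finite set $\mathcal A$ and a formula, of total size $n$.*

1. *For $\mathsf R$-free formulae, satisfiability is in EXPTIME, and each satisfiable formula has a finite game with $2^{n^{O(1)}}$ states. This remains true if the modality "$C$ is a minimal coalition blamable for $\varphi$" is added.*
2. *For arbitrary formulae, satisfiability is in 2EXPTIME, and each satisfiable formula has a finite game with $2^{2^{O(n)}}$ states.*

*Proof.* The added modality is equivalent to $\mathsf B_C\varphi\wedge\bigwedge_{a\in C}\neg\mathsf B_{C\setminus\{a\}}\varphi$. Eliminating it leaves $O(n^2)$ distinct subformulae. Eliminating $\mathsf R$ by (1) leaves $O(n2^n)$ distinct subformulae. Apply Lemmas 3 and 4. ⊠

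## 5. One Bystander

In this section we show that one occurrence of $\mathsf R$ already requires the second exponential. We reduce from a tiling problem in the style of [17].

**Definition 5.** A *tree tiling instance* consists of a finite set $T$ of tiles, subsets $T_0,T_1\subseteq T$, relations $H,V_0,V_1\subseteq T^2$, and a number $m\ge1$ in unary. A *solution* assigns to each word $\sigma\in\{0,1\}^*$ a row $\rho_\sigma:\mathbb Z_{2^m}\to T$ such that
$$(\rho_\sigma(h),\rho_\sigma(h+1))\in H\quad\text{and}\quad(\rho_\sigma(h),\rho_{\sigma d}(h))\in V_d$$
for all $\sigma$, all $h$, and $d\in\{0,1\}$. The row of the empty word must have a tile from $T_0$ at position $0$ and tiles from $T_1$ elsewhere.

**Lemma 5.** *Solvability of tree tiling instances is 2EXPTIME-hard. For each $\ell$, there is a solvable instance of size polynomial in $\ell$ whose solutions all have at least $2\cdot2^{2^\ell}$ distinct rows.*

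*Proof.* Every language in 2EXPTIME is accepted by an alternating Turing machine that uses exponential space and halts on all branches [16]. Build the input into the finite control, so that the machine starts on a blank tape. For a suitable polynomially bounded $m$, it runs unchanged on a circular tape of length $2^m$. We may assume that each configuration has moves $0$ and $1$, and that halting configurations repeat forever.

A tile lists the contents of three consecutive cells, including the control state if the head is on one of them, together with a bit $e$. Tiles with a rejecting state are omitted. Relation $H$ says that the triples overlap correctly and the bits agree. Relation $V_d$ says that the middle cell of the second tile results from the first triple by move $e$ if the state is existential, and by move $d$ otherwise. If the first triple contains no head, the middle cell is unchanged. Tiles of $T_0$ have the start state and a blank in the middle, and tiles of $T_1$ have just a blank there.

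A solution then describes a computation tree with no rejecting configuration, and every such tree gives a solution. For the second statement, use a deterministic machine that runs a binary counter with $2^\ell+1$ digits and then accepts. ⊠

Fix an instance. For $i\in\{1,2\}$, let $G_i$ consist of $m$ ordered pairs of agents, one pair for each binary digit. An *address* in $G_i$ contains one agent from each pair, and so denotes an element of $\mathbb Z_{2^m}$. The remaining agents are $c_0$, $c_1$, $b$, and the tiles $t\in T$ themselves.

A *probe* is a coalition $x\cup\{c_j,t\}$, where $x$ is an address in $G_1$ or in $G_2$. All probes have the same size. Informally, this probe knows whether the row held by $c_j$ has tile $t$ at position $x$.

We use variables $p,q,r,u,v$, and a variable $s_g$ for each agent $g\neq b$. Agent $g$ is *on* if $s_g$ is true. There are propositional formulae of polynomial size with the following meanings:

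- $\mathsf{some}$: the agents who are on include a probe;
- $\mathsf{one}$: they form a probe;
- $\mathsf{all}$: they are all the agents other than $b$;
- $\mathsf{read}$: they form the set $x\cup y\cup\{c_0,c_1\}\cup T$ for some addresses $x$ in $G_1$ and $y$ in $G_2$;
- $\mathsf{zero}$, $\mathsf{same}$, $\mathsf{next}$: assuming $\mathsf{read}$, the denoted positions satisfy $x=0$, $y=x$, and $y=x+1$, respectively.

Let $\chi$ be $q\wedge\mathsf{some}\wedge(r\vee(\mathsf{one}\to p))$. Let $\Theta$ be the conjunction of the following formulae, for all $g\ne b$ and $j\in\{0,1\}$:
$$s_g\to\mathsf K_g s_g,\qquad\overline{\mathsf K}_{\mathcal A\setminus\{g\}}\neg s_g,\qquad p\to\mathsf K_{\mathcal A}p,\tag{3}$$
$$\neg q\to\mathsf B_{c_j}\neg q,\qquad r\to\mathsf B_b r,\qquad\neg r\to\mathsf B_b\neg r,\qquad\overline{\mathsf K}_{\mathcal A}\neg q,\tag{4}$$
$$u\leftrightarrow(\mathsf{one}\wedge p),\qquad v\leftrightarrow\neg\chi.\tag{5}$$

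Write $[i,j,t]$ for $\overline{\mathsf K}_{G_i\cup\{c_j,t\}}(\mathsf{one}\wedge p)$, and write $\Box\psi$ for $\mathsf K_{\mathcal A\setminus(G_1\cup G_2)}(\mathsf{read}\to\psi)$. Define
$$\begin{aligned}
\mathsf{row}_j={}&\bigvee_t[1,j,t]\ \wedge\ \bigwedge_t\big(\mathsf{same}\wedge[1,j,t]\to[2,j,t]\big)\\
&\wedge\bigwedge_{(t,t')\notin H}\neg\big(\mathsf{next}\wedge[1,j,t]\wedge[2,j,t']\big),\\
\mathsf{step}_{j,d}={}&\bigwedge_{(t,t')\notin V_d}\neg\big([1,j,t]\wedge[1,1-j,t']\big),\\
\mathsf{start}={}&\bigwedge_{t\notin T_0}\big(\mathsf{zero}\to\neg[1,0,t]\big)\wedge\bigwedge_{t\notin T_1}\big(\neg\mathsf{zero}\to\neg[1,0,t]\big).
\end{aligned}$$
Let $\varphi$ be the $\mathsf R$-free formula
$$\mathsf K_\varnothing\Theta\wedge\mathsf{all}\wedge\Box\mathsf{start}\wedge\mathsf K_\varnothing\Big(\mathsf{all}\to\bigwedge_{j,d}\big(\Box\mathsf{row}_j\wedge\overline{\mathsf K}_{\mathcal A\setminus\{c_{1-j}\}}(\mathsf{all}\wedge\Box\mathsf{step}_{j,d})\big)\Big),$$
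and let $\varphi^*$ be $\varphi\wedge\mathsf K_\varnothing(u\to\neg\mathsf R_b v)$.

Consider any game in which $\varphi^*$ is true at some play. By (3), $p$ is a state formula, and the value of $s_g$ depends only on the $\sim_g$-class of the state. Also by (3), we can *switch off* any set of agents. That is, handling one agent at a time, we can pass to a state in which these agents are off and which no other agent distinguishes from the original state.

**Lemma 6.** *In such a game, let $z$ be a probe, and let $\beta\sim_z\gamma$ be states in both of which exactly the members of $z$ are on. Then $p$ has the same value at $\beta$ and $\gamma$.*

*Proof.* By symmetry, suppose that $p$ is true at $\beta$. By (4), $q$ is false at some play whose state is $\sim_{\mathcal A}$-equivalent to $\beta$. By (3) and (5), $u$ and $v$ are true at this play, so $\mathsf R_b v$ is false there. Hence $b$ does not matter for $\chi$ at $\beta$.

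By (4) and Lemma 1(6), at every state each $c_j$ can force $q$, and $b$ can force each of $r$ and $\neg r$. Coalition $z$ knows $\mathsf{some}$ at $\beta$, so it can force $q\wedge\mathsf{some}$. By Lemma 2, it knows $\mathsf{one}\to p$ at $\beta$. Therefore $p$ is true at $\gamma$. ⊠

**Lemma 7.** *If $\varphi^*$ is satisfiable, then the instance has a solution. If $\varphi^*$ is satisfiable in a game with $N$ states, then some solution has at most $2N$ distinct rows.*

*Proof.* Suppose that all members of a probe $z$ are on at $\alpha$. Let $p_\alpha(z)$ be the value of $p$ at any state $\beta\sim_z\alpha$ in which exactly the members of $z$ are on. Such a state is obtained by switching off the other agents. By Lemma 6, the value is well defined, and it depends on $\alpha$ only through its $\sim_z$-class.

Let $\mathsf{all}$ be true at $\alpha$, and let $x_1$ and $x_2$ be addresses in $G_1$ and $G_2$. Switch off the other members of $G_1\cup G_2$. The resulting state $\beta$ satisfies $\mathsf{read}$, and it satisfies $\psi$ whenever $\alpha$ satisfies $\Box\psi$. Moreover, for $z=x_i\cup\{c_j,t\}$,
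$$[i,j,t]\text{ is true at }\beta\quad\text{iff}\quad p_\alpha(z)\text{ is true}.\tag{6}$$
Indeed, the $\sim_{G_i\cup\{c_j,t\}}$-class of $\beta$ contains a state satisfying $\mathsf{one}$, obtained by switching off. In every such state the members of $z$ are on, and so nobody else is.

Let $\rho_j^\alpha(h)$ be the first tile $t$, in a fixed order, for which $p_\alpha(x\cup\{c_j,t\})$ is true, where $x$ is the address of $h$ in $G_1$. By (6), the first conjunct of $\mathsf{row}_j$ shows that this tile exists. The second conjunct at positions $(h+1,h+1)$ and the third at $(h,h+1)$ give $(\rho_j^\alpha(h),\rho_j^\alpha(h+1))\in H$.

For each $j$ and $d$, formula $\varphi$ provides a state $\alpha'\sim_{\mathcal A\setminus\{c_{1-j}\}}\alpha$ that satisfies $\mathsf{all}\wedge\Box\mathsf{step}_{j,d}$. No probe containing $c_j$ contains $c_{1-j}$, so $\rho_j^{\alpha'}=\rho_j^\alpha$. Hence $(\rho_j^\alpha(h),\rho_{1-j}^{\alpha'}(h))\in V_d$ for all $h$.

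Now assign $\rho_0^\alpha$ to the empty word, where $\alpha$ satisfies $\varphi^*$. The initial condition holds because of $\Box\mathsf{start}$. Assign rows to longer words by the previous paragraph, alternating $j$. Each state contributes at most two rows. ⊠

**Lemma 8.** *If the instance has a solution, then $\varphi^*$ is satisfiable.*

*Proof.* The states are the triples $(S,\rho_0,\rho_1)$, where $S\subseteq\mathcal A\setminus\{b\}$ is the set of agents who are on, and $\rho_0,\rho_1$ are any rows that occur in the solution. Each agent sees whether she belongs to $S$, and $c_j$ also sees $\rho_j$. The actions are $0$ and $1$, and there is one outcome.

Variable $q$ is true if $c_0$ or $c_1$ plays $1$, and $r$ is true if $b$ plays $1$. Variable $p$ is true if $S$ is a probe $x\cup\{c_j,t\}$ and $\rho_j$ has tile $t$ at position $x$. Variables $u$ and $v$ are defined by (5). Then $\Theta$ is true at all plays.

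At a state satisfying $\mathsf{read}$, formula $[i,j,t]$ says that $\rho_j$ has tile $t$ at position $S\cap G_i$. Modality $\Box$ leaves both rows unchanged. Each row of the solution has a $V_d$-successor in the solution, and this successor can be substituted for $\rho_{1-j}$. Thus $\varphi$ is true at any state in which all agents other than $b$ are on and $\rho_0$ is the row of the empty word.

It remains to acquit $b$. Let $u$ be true at a state, so that $S$ is a probe $x\cup\{c_j,t\}$ and $p$ is true. A coalition that can force $\chi$ knows $\mathsf{some}$, by Lemma 1(4). It must therefore contain $S$, since otherwise it could not exclude the state in which a missing member of $S$ is off. Conversely, $S$ knows both $\mathsf{some}$ and $\mathsf{one}\to p$, and $c_j$ can force $q$. Hence the coalitions that can force $\chi$ are exactly the supersets of $S$. Since $b\notin S$, formula $\mathsf R_b v$ is false. ⊠

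Formula $\varphi^*$ is computable in polynomial time. Lemmas 5, 7, and 8, together with Theorem 1, now give our first lower bound.

**Theorem 2.** *With a finite set of agents as part of the input, satisfiability is 2EXPTIME-complete already for formulae*
$$\varphi\wedge\mathsf K_\varnothing(u\to\neg\mathsf R_b v),$$
*where $\varphi$ is $\mathsf R$-free, $b$ is one agent, and $u,v$ are variables. For each $\ell$, some satisfiable input of this form, of size polynomial in $\ell$, has no game with fewer than $2^{2^\ell}$ states.*

Since EXPTIME $\ne$ 2EXPTIME, no polynomial-time translation of these formulae into the language of [1] preserves satisfiability, even if it may introduce new variables and agents.

## 6. Three Groups

The formula in the previous section names every agent. We now show that, if groups can be acquitted, a formula can create addresses without naming their members. We use 3-group formulae and write $i$ for $G_i$ and $\bar\imath$ for $\mathcal A\setminus G_i$.

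A *domino system* is a finite set $T$ with relations $H,V\subseteq T^2$. Let $Z$ be $\mathbb N$ or $\mathbb Z_N$. The system *tiles* $Z^2$ if there is a map $\tau:Z^2\to T$ such that $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ for all $x,y$. It is undecidable whether a system tiles $\mathbb N^2$ [18]. It is also undecidable whether it tiles $\mathbb Z_N^2$ for some $N\geq 1$ [19].

Fix a domino system. We use variables $q_i$ and $\mathsf{one}_i$ for $i=1,2,3$, and we now write $\mathsf{one}$ for $\mathsf{one}_1\wedge\mathsf{one}_2\wedge\mathsf{one}_3$. We also use *table variables*, each of which has a two-element *sort*:

- $t^{12}$, $t^{13}$, and $t^{23}$ for each $t\in T$, of the sorts shown by the superscripts;
- $e$ and $e'$, of sort $\{1,3\}$;
- $f$ and $f'$, of sort $\{2,3\}$.

Let $\mathsf M_F\chi$ abbreviate $\overline{\mathsf K}_{\mathcal A}\mathsf R_F\neg\chi$. Let $\Lambda$ be the conjunction of the following formulae, for all $i$ and all table variables $p$:
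$$\mathsf{one}_i\to\mathsf K_i\mathsf{one}_i,\qquad p\to\mathsf K_{\mathcal A}p,\qquad q_i\to\mathsf B_i q_i,\tag{7}$$
$$\neg\mathsf M_{\bar\imath}\,q_i,\qquad\neg\mathsf M_{\bar\imath}(q_i\wedge\neg\mathsf{one}_i),\tag{8}$$
$$\mathsf{one}\wedge p\to\neg\mathsf M_l\big(q_i\wedge q_j\wedge(q_l\vee(\mathsf{one}\to p))\big).\tag{9}$$
In (9), $\{i,j\}$ is the sort of $p$ and $l$ is the third index. With $q_4$ meaning $q_1$, define two operators that will act as quantifiers:
$$\forall_i\psi=\mathsf K_{\bar\imath}(\mathsf{one}_i\to\psi),\qquad\exists_i\psi=\mathsf M_{\bar\imath}\big(q_i\wedge(\mathsf{one}_i\to\neg q_{i+1}\wedge\psi)\big).$$
Both produce state formulae.

If (7) is true at all plays, then $G_i$ can force $\neg q_i$ at every state, so every state has a play at which $q_i$ is false. Each argument of $\mathsf M$ above has some $q_i$ as a conjunct. For these arguments, $\mathsf M_F\chi$ therefore says exactly that $F$ matters for $\chi$.

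**Definition 6.** An *$i$-cell* at $\alpha$ is a coalition $x\subseteq G_i$ that can force $q_i$ and does not know $\neg\mathsf{one}_i$ at $\alpha$. A *narrowing* of $\alpha$ to $x$ is a state $\beta\sim_{x\cup\bar\imath}\alpha$ at which $\mathsf{one}_i$ is true.

Whether $x$ is a cell at $\alpha$ depends only on the $\sim_x$-class of $\alpha$. In the next two lemmas, we assume that $\Lambda$ is true at all plays.

**Lemma 9.** *Let $\psi$ be a state formula.*

1. *State $\alpha$ has a narrowing to each of its $i$-cells.*
2. *If $\forall_i\psi$ is true at $\alpha$, then $\psi$ is true at all narrowings of $\alpha$ to all $i$-cells.*
3. *If $\exists_i\psi$ is true at $\alpha$, then $\psi$ is true at all narrowings of $\alpha$ to some $i$-cell.*

*Proof.* If a cell $x$ has no narrowing, then $x\cup\bar\imath$ knows $\neg\mathsf{one}_i$, and so can force $q_i\wedge\neg\mathsf{one}_i$. By (8), so can $x$. By Lemma 1(4), $x$ knows $\neg\mathsf{one}_i$, a contradiction. This proves item 1. Item 2 is immediate.

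For item 3, let $\chi$ be the argument of $\mathsf M$ in $\exists_i\psi$. Choose $D$ such that $D\cup\bar\imath$ can force $\chi$ and $D$ cannot, and let $x=D\cap G_i$. Then $x\cup\bar\imath$ can force $\chi$ and $x$ cannot. By (8), $x$ can force $q_i$. If it also knew $\neg\mathsf{one}_i$, it could force $\chi$. Thus $x$ is a cell. By Lemma 1(4), each narrowing to $x$ has a play satisfying $\chi$, and hence satisfies $\psi$. ⊠

Fix $\alpha$, and let $x_i$ be an $i$-cell at $\alpha$ for $i=1,2,3$. A *snapshot* of this triple is a state $\beta\sim_{x_1\cup x_2\cup x_3}\alpha$ at which $\mathsf{one}$ is true.

**Lemma 10.** *Narrowing $\alpha$ to the three cells, in any order, yields a snapshot. The value in a snapshot of a table variable of sort $\{i,j\}$ depends only on $x_i$ and $x_j$.*

*Proof.* A narrowing in one group is invisible to each other group $G_j$. Hence it preserves the $j$-cells and, by (7), the value of $\mathsf{one}_j$. This proves the first statement.

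Let $\beta$ and $\gamma$ be snapshots of triples that share $x_i$ and $x_j$, and let $p$ of sort $\{i,j\}$ be true at $\beta$. At $\beta$, coalition $x_i\cup x_j$ can force $q_i\wedge q_j$. The third group $G_l$ can force $q_l$ at $\beta$, because it contains a cell, and it can force $\neg q_l$ everywhere. By (9) and Lemma 2, $x_i\cup x_j$ knows $\mathsf{one}\to p$ at $\beta$. Thus $p$ is true at $\gamma$. ⊠

Table variables therefore define binary relations between cells. We use 1-cells as columns, 2-cells as rows, and 3-cells to pass tiles between neighbors. Let $\theta$ be the conjunction of $\bigvee_t t^{12}$ and the formulae
$$\begin{aligned}
&e\wedge t^{12}\to t^{23},\qquad f\wedge t^{12}\to t^{13}&&\text{for }t\in T,\\
&\neg(e'\wedge t^{23}\wedge s^{12})&&\text{for }(t,s)\notin H,\\
&\neg(f'\wedge t^{13}\wedge s^{12})&&\text{for }(t,s)\notin V.
\end{aligned}$$
Let $\Psi$ be
$$\mathsf K_\varnothing\big(\Lambda\wedge(\mathsf{one}\to\theta)\big)\wedge\exists_1\exists_2\exists_3\top\wedge\forall_1\exists_3\exists_2 e\wedge\forall_3\exists_1\exists_2 e'\wedge\forall_2\exists_3\exists_1 f\wedge\forall_3\exists_2\exists_1 f'.$$

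**Lemma 11.** *If $\Psi$ is true at a play of a game, then the system tiles $\mathbb N^2$. If, in addition, the game has finitely many agents or finitely many states, then the system tiles some $\mathbb Z_N^2$.*

*Proof.* Consider the cells at the state $\alpha$ of that play. By Lemmas 9 and 10, each group has a cell. Moreover, for each 1-cell $x$ there are a 3-cell $z$ and a 1-cell $x^+$ such that $e$ holds of $(x,z)$ and $e'$ holds of $(x^+,z)$. In the same way, $f$ and $f'$ give a successor $y^+$ for each 2-cell $y$.

For each 1-cell $x$ and 2-cell $y$, choose a tile $t=\tau(x,y)$ such that $t^{12}$ holds of $(x,y)$. Formula $\theta$ in a snapshot of $(x,y,z)$ shows that $t^{23}$ holds of $(y,z)$. In a snapshot of $(x^+,y,z)$, it then shows that $(\tau(x,y),\tau(x^+,y))\in H$. Similarly, $(\tau(x,y),\tau(x,y^+))\in V$. Iterating the two successor maps gives sequences of columns and rows that tile $\mathbb N^2$.

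The snapshots of a triple depend on each cell $x$ only through the $\sim_x$-class of $\alpha$. We may therefore choose $\tau$ to depend only on these classes. Under either finiteness assumption, there are finitely many such classes, so a class repeats in each sequence. The rectangle between the repetitions tiles a torus, and hence tiles $\mathbb Z_N^2$ for a common multiple $N$ of its sides. ⊠

**Lemma 12.** *If the system tiles $Z^2$, then $\Psi$ is satisfiable in every society whose three groups each have at least $|Z|$ members. If $Z$ is finite, then finitely many states suffice.*

*Proof.* Let $\tau$ be a tiling. In each group $G_i$, select distinct agents $g_{i,z}$ for $z\in Z$. A state is any set $S$ of selected agents, and each agent sees only whether she belongs to $S$. The actions are $0$ and $1$, and there is one outcome.

Variable $q_i$ is true if some member of $S\cap G_i$ plays $1$, and $\mathsf{one}_i$ is true if $|S\cap G_i|=1$. Table variables are false unless $S=\{g_{1,x},g_{2,y},g_{3,z}\}$. In that case:

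- $t^{12}$, $t^{23}$, and $t^{13}$ mean $\tau(x,y)=t$, $\tau(z,y)=t$, and $\tau(x,z)=t$, respectively;
- $e$, $e'$, $f$, and $f'$ mean $x=z$, $x=z+1$, $y=z$, and $y=z+1$, respectively.

Formulae (7) and $\mathsf{one}\to\theta$ are clearly true at all plays. The arguments of $\mathsf M$ in (8) depend only on $S\cap G_i$ and the actions of $G_i$. These vary independently of what the other agents see and do. Hence, if $C$ can force such an argument, so can $C\cap G_i$. This proves (8).

For (9), consider a state satisfying $\mathsf{one}\wedge p$. A coalition that forces $q_i\wedge q_j$ must contain the two members of $S\cap(G_i\cup G_j)$. These two agents can force $q_i\wedge q_j$ and know $\mathsf{one}\to p$. Thus $G_l$ does not matter.

For a selected agent $g\in G_i$, let $S[g]=(S\setminus G_i)\cup\{g\}$, and let $\psi$ be a state formula. Then $\forall_i\psi$ is true at $S$ iff $\psi$ is true at all the states $S[g]$. Also, $\exists_i\psi$ is true at $S$ whenever $\psi$ is true at $S[g]$ for some $g\in S\cap G_i$. Indeed, $\{g\}\cup\bar\imath$ forces the argument of $\mathsf M$ if $g$ plays $1$ and the others play $0$. Agent $g$ alone cannot force it, because she cannot exclude a state $\{g,g'\}$ in which $g'\in G_{i+1}$ plays $1$.

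It follows that $\Psi$ is true at the state that consists of all selected agents. ⊠

**Theorem 3.**

1. *The set of 3-group formulae valid in all finite societies is not recursively enumerable. Hence no system with a recursively enumerable set of proofs is sound and complete for it.*
2. *In any fixed society of three infinite groups, validity of 3-group formulae is undecidable, and their validity over games with finitely many states is not recursively enumerable.*

*Proof.* The domino systems that tile some $\mathbb Z_N^2$ form a recursively enumerable, undecidable set. Its complement is therefore not recursively enumerable. By Lemmas 11 and 12, a system belongs to the complement iff $\neg\Psi$ is valid in all finite societies. It also belongs to the complement iff $\neg\Psi$ is valid in all finite-state games of the fixed infinite society. Finally, $\Psi$ is satisfiable in that society iff the system tiles $\mathbb N^2$. ⊠

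## 7. Decidable Cases

In Lemma 10, one group is acquitted in order to store a relation between the other two. We now show that, with only two groups, a society of computable size always suffices.

Let a 2-group formula $\varphi$ be true at a play of a game. Let $\Sigma$ be the set of its subformulae, and let $m=|\Sigma|$. The *type* of a play is the set of members of $\Sigma$ that are true there. Forcing a set of types is defined in the same way as forcing a formula.

The *view* of a coalition $C$ at $\alpha$ has two components: the set of types of the plays whose states are $\sim_C$-equivalent to $\alpha$, and the family of sets of types that $C$ can force at $\alpha$. The view depends only on the $\sim_C$-class of $\alpha$. There are at most $L=2^{2^m}\cdot2^{2^{2^m}}$ views. Let $N=mL+m+1$.

**Definition 7.** An *$i$-witness* for $\psi\in\Sigma$ at $\alpha$ is a set $x\subseteq G_i$ such that $x\cup G_{3-i}$ can force $\neg\psi$ at $\alpha$ and $x$ cannot. A list $f(1),\dots,f(N)$ of subsets of $G_i$, with repetitions allowed, is *rich* at $\alpha$ if

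1. each view at $\alpha$ of a subset of $G_i$ occurs at $m$ or more positions of the list;
2. the list contains an $i$-witness at $\alpha$ for each $\psi\in\Sigma$ that has one.

**Lemma 13.**

1. *At each state there is a rich list with any one entry prescribed.*
2. *If $f$ is rich at $\alpha$ and $\beta\sim_{G_i}\alpha$, then some list rich at $\beta$ has the same view as $f$ at every position.*

*Proof.* Item 1 follows from the choice of $N$. For item 2, each subset of $G_i$ has the same view at $\alpha$ and $\beta$. At most $m$ witnesses are needed at $\beta$. Write each of them over an entry with the same view, using a new position each time. ⊠

We build a frame for the society with groups $G_i'=\{i\}\times\{1,\dots,N\}$. A point is a triple $w=(\xi,f_1,f_2)$, where $\xi$ is a play of the given game and $f_i$ is a list of subsets of $G_i$ that is rich at the state of $\xi$. The state and the type of $w$ are those of $\xi$.

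At $w$, a new coalition $C$ *represents* the old coalition $w(C)=x_1\cup x_2$, where
$$x_i=\begin{cases}G_i&\text{if }G_i'\subseteq C,\\ f_i(j)&\text{if }G_i'\setminus C=\{(i,j)\},\\ \varnothing&\text{otherwise.}\end{cases}$$
This map is monotone. Since $N\ge3$, it takes disjoint coalitions to disjoint coalitions.

Call $D$ *pure* if $D\cap G_i'\in\{\varnothing,G_i'\}$ for some $i$. Let $w\approx_C w'$ if, for every pure $D\subseteq C$, coalitions $w(D)$ and $w'(D)$ have the same view at the respective states. For a set $Z$ of types, let $X_Z$ be the set of points whose type is in $Z$. Let $\mathcal H_C(w)$ consist of the sets $X_Z$ such that, for every $w'\approx_C w$, coalition $w'(C)$ can force $Z$ at the state of $w'$. Each point inherits the valuation of its play.

Conditions (F1) and (F3) follow from these definitions and Lemma 1. For (F2), let $X_Z\in\mathcal H_C(w)$. Some play with the same state as $w$ has its type in $Z$. Keeping the lists of $w$ gives a point of $X_Z\cap[w]_C$.

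**Lemma 14.** *Let point $w$ have state $\alpha$, and let play $\xi'$ have state $\beta\sim_{w(C)}\alpha$. Then $\xi'$ is the play of some point $w'\approx_C w$.*

*Proof.* If $C$ contains both new groups, keep the lists of $w$.

Otherwise, for each $i$ with $G_i'\not\subseteq C$, choose a list rich at $\beta$ by Lemma 13(1), keeping entry $j$ if $G_i'\setminus C=\{(i,j)\}$. Then $w'(D)\cap G_i=w(D)\cap G_i$ for all $D\subseteq C$. If $C$ contains neither group, then $w'(D)=w(D)\subseteq w(C)$ for all $D\subseteq C$, so the views agree.

If $C$ contains exactly one group, say $G_2'$, choose the second list by Lemma 13(2). Let $D\subseteq C$ be pure. If $D\cap G_2'\in\{\varnothing,G_2'\}$, then again $w'(D)=w(D)\subseteq w(C)$. Otherwise $D\subseteq G_2'$, and the views agree by the choice of the second list. ⊠

**Lemma 15.** *A formula of $\Sigma$ is true at a point $w=(\xi,f_1,f_2)$ iff it is true at $\xi$.*

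*Proof.* We use induction on the formula. The atomic and Boolean cases are immediate. Suppose that the statement holds for $\psi\in\Sigma$, and let $C$ be pure. We claim that $\mathsf K_C\psi$ and $\mathsf B_C\psi$ have the same values at $w$ as $\mathsf K_{w(C)}\psi$ and $\mathsf B_{w(C)}\psi$ have at $\xi$.

The view of the coalition represented by $C$ is constant on $[w]_C$. Thus, if $w(C)$ knows $\psi$, then $\psi$ is true throughout $[w]_C$. The converse follows from Lemma 14.

Likewise, if $w(C)$ can force $\neg\psi$, then $X_Z\in\mathcal H_C(w)$ for the set $Z$ of types that omit $\psi$. Conversely, suppose that $X_Z\in\mathcal H_C(w)$ and that $\psi$ is false throughout $X_Z\cap[w]_C$. Take a profile by which $w(C)$ forces $Z$. By Lemma 14, each play that is compatible with this profile and with the knowledge of $w(C)$ belongs to a point of $X_Z\cap[w]_C$. Hence the profile forces $\neg\psi$. This proves the claim.

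Unions of groups are pure and represent the corresponding unions of old groups. This settles the cases $\mathsf K$ and $\mathsf B$.

By monotonicity, $\mathsf R_{G_2'}\psi$ is true at $w$ iff $\mathsf B_{D\cup G_2'}\psi\wedge\neg\mathsf B_D\psi$ is true at $w$ for some $D\subseteq G_1'$. Both of these coalitions are pure. By the claim, the condition says that $\psi$ is true at $\xi$ and that $w(D)$ is a 1-witness for $\psi$ for some such $D$. Since $f_1$ is rich, this is equivalent to the truth of $\mathsf R_{G_2}\psi$ at $\xi$.

The case of the first group is symmetric. Finally, $\mathsf R_\varnothing\psi$ is always false, and $\mathsf R$ coincides with $\mathsf B$ for the coalition of all agents. ⊠

**Theorem 4.** *Validity in all societies coincides with validity in all finite societies, and is decidable,*

1. *for 2-group formulae over arbitrary games;*
2. *for $k$-group formulae, for every $k$, over games with one initial state.*

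*Proof.* For item 1, Lemma 15 shows that a satisfiable formula is true in a frame for two groups of $N$ agents each. By (1) and Lemma 3, it is satisfiable in a game for that society. The number $N$ is computable from the formula, so Theorem 1 applies.

For item 2, let a formula with $m$ subformulae be true at a play of a game with one state. For each subformula $\mathsf R_C\psi$ such that $C$ matters for $\neg\psi$, fix a coalition $D$ that shows this. These coalitions and the groups cut $\mathcal A$ into at most $k2^m$ nonempty blocks.

Define a frame whose agents are the blocks and whose points are the types of the plays. Let all relations $\approx_C$ be universal, and let $\mathcal H_C$ consist of the sets of points that $\bigcup C$ can force. Make each variable true at the types that contain it. By induction, a subformula is true at a point iff it belongs to that type. The case of $\mathsf R$ holds because each chosen $D$ is a union of blocks.

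Conversely, by (1) and Lemma 3, any frame with universal relations yields a game with one state. It therefore suffices to inspect the finitely many such frames with at most $2^m$ points and at most $k2^m$ agents. ⊠

## 8. Conclusion

The logic of Naumov and Tao can say that a named coalition is minimal without leaving EXPTIME. Saying once that an agent belongs to no minimal blamable coalition costs a further exponential. For groups of unspecified finite size, an effective axiomatization exists for two groups and does not exist for three.

For three infinite groups and arbitrary games, we proved only undecidability. Whether that logic is recursively axiomatizable is not settled here.
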